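# THE COMPONENTWISE PRICE OF OPTIMAL BANDWIDTH SELECTION IN SMOOTH BACKFITTING

Claude

*Autonomous unpublished manuscript*

Bandwidths for an additive model are usually chosen to fit the sum of the components. We ask what this choice costs a single component. We study local linear smooth backfitting with a fixed number of covariates, a smooth positive design density and homoscedastic errors with all moments. The nonlinear parts of the components have fixed shapes, at most one of them quadratic, and amplitudes that may tend to zero. Bandwidths range over $[n^{-a},n^{-b}]$, where $0<b<1/5<a<1/2$. Penalized least squares is then asymptotically optimal for the sum, but the error of a component can exceed its oracle error by the factor $n^{\kappa}$, where $\kappa=\max\{4/25-4b/5,\ 1/5-5b\}$. For three or more covariates this exponent is sharp, and there are models in which every selector that is optimal for the sum incurs it. We also show that deleting certain computable cross products from the residual sum of squares gives a selector that attains the oracle error of all components at once, uniformly in the amplitudes.

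**1. Introduction.** Additive models are fitted both to predict a response and to display the effect of each covariate. Local linear smooth backfitting, due to Mammen, Linton and Nielsen [10], appears to serve both purposes. For given bandwidths of order $n^{-1/5}$, each fitted component has the asymptotic bias and variance of the oracle estimate, which knows the other components. In practice the bandwidths are selected from the data, by criteria that see only the fitted sum. In this paper we ask whether the oracle property survives this step.

We observe i.i.d. pairs $(X^i,Y^i)$, $1\le i\le n$, with $X^i\in[0,1]^d$ and

$$Y^i=m_0+\sum_{j=1}^d m_j(X_j^i)+\varepsilon^i,\qquad Em_j(X_j^i)=0. \tag{1.1}$$

The dimension $d\ge2$ is fixed. To allow for effects of different strength we write

$$m_j(x)=\alpha_j+\alpha_j'x+\delta_jg_j(x). \tag{1.2}$$

The shape $g_j$ is fixed, while the amplitude $\delta_j\ge0$ may depend on $n$. The full assumptions are in Section 5.1.

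Mammen and Park [11] distinguished the average squared error $ASE$ of the sum from the errors $ASE_j$ of the components. They showed that a penalized least squares criterion $PLS$ is asymptotically optimal for $ASE$, and they offered a plug-in rule for $ASE_j$. In their simulations $PLS$ was best for the sum, but not for every component. Their theory confines all bandwidths to the order $n^{-1/5}$, and they point to a range $[n^{-a},n^{-b}]$ as more useful but harder to treat. Such a range is needed for our question, because the oracle bandwidth of a weak component is much larger than $n^{-1/5}$.

We find that the two error criteria are in conflict. A weak component contributes little to $ASE$, so its bandwidth is best spent on cancelling the bias of the strong components. Consider two components with amplitudes $1$ and $\delta\to0$, where $n^{2/5-2b}\delta\to\infty$. Let $\gamma\in(-1,1)$ be the uncentered correlation of their second derivatives. Under the $PLS$ bandwidths, the error of the weak component divided by its oracle error is asymptotically

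$$\frac{\gamma^2}{5(1-\gamma^2)^{4/5}}\,\delta^{-2/5}\quad\text{if }\gamma<0,\qquad\qquad \frac45\,\gamma^{1/3}\delta^{-1/15}\quad\text{if }\gamma>0. \tag{1.3}$$

The component is oversmoothed in the first case and undersmoothed in the second. With a third covariate, the bias of an oversmoothed component can leak into an exactly linear one and destroy the root-$n$ consistency of its slope.

When at most one shape is quadratic, we determine the worst loss over all amplitudes. For $d\ge3$ its exponent is

$$\kappa=\max\Big\{\frac4{25}-\frac{4b}5,\ \frac15-5b\Big\}. \tag{1.4}$$

This tends to zero as $b\uparrow1/5$, the setting of [11]. As $b\downarrow0$ it tends to $1/5$, the whole gap between the parametric and nonparametric rates. The lower bound holds for every selector that is optimal for $ASE$.

The conflict is not symmetric. We give a modified criterion, with no pilot bandwidth or new tuning constant, whose minimizer attains the oracle value of every $ASE_j$ asymptotically. When at most one shape is quadratic, it loses at most an explicit constant factor in $ASE$.

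Other bandwidth selectors for additive models include the plug-in rule of [13], cross-validation for smooth backfitting [12] and its coordinatewise version [8]. It is well known that the squared bias of a multivariate fit is a quadratic form in the squared bandwidths [11, 13, 18]. We have not seen its consequences for weak components studied. Oracle results for components of unequal complexity are proved in [2, 5, 15, 16], with tuning parameters set by theory, and in [1] for an adaptive shrinkage estimate built for one component. These results do not concern tuning by the fit of the sum. A recent expansion of smooth backfitting for bandwidths of different orders is Proposition 2.1 of [9]. Its remainder $o_p(\sum_kh_k^2)$ does not resolve the error of a weak component. Under stronger conditions on the design and the errors, we obtain a finer expansion that is uniform in the bandwidths and the amplitudes.

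Our proofs use the symmetric smoother of Huang and Chen [6], its small bias [4] and its connection with smooth backfitting [7]. The observation that bias passes between components only as a product of two approximation errors appears, for series estimates, in [16].

Section 2 contains the expansions, Section 3 the loss for the components and Section 4 the modified criterion. Section 5 gives the assumptions and proofs. We do not treat Nadaraya–Watson smoothing, weighted error criteria or heteroscedastic errors.

**2. Smooth backfitting over a wide range of bandwidths.** Let $P_n$ denote the sample mean, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. Let $P$ denote expectation over an independent copy of $X$, with data-dependent functions held fixed. A function with index $j$ is evaluated at the $j$th covariate. For a kernel $K$ put $\mu_r=\int t^rK(t)\,dt$ and

$$K_h(u,v)=K\{(v-u)/h\}\Big/\int_0^1K\{(v-t)/h\}\,dt .$$

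As in Section 3 of [11], the estimates minimize

$$\sum_{i=1}^n\int\Big[Y^i-\widehat m_0-\sum_j\{\widehat m_j(u_j)+\widehat m_j^1(u_j)(X_j^i-u_j)\}\Big]^2\prod_jK_{h_j}(u_j,X_j^i)\,du \tag{2.1}$$

under the constraints $P_n\check m_j=0$, where

$$\check m_j(x)=\int_0^1K_{h_j}(u,x)\{\widehat m_j(u)+\widehat m_j^1(u)(x-u)\}\,du. \tag{2.2}$$

Write $\widehat m=\widehat m_0+\sum_j\widehat m_j$ and $m=m_0+\sum_jm_j$, and define

$$ASE(h)=\|\widehat m-m\|_n^2,\qquad ASE_j(h)=\|\widehat m_j-m_j\|_n^2,\qquad RSS(h)=\|Y-\widehat m\|_n^2.$$

With $\pi_j=2K(0)/(nh_j)$ and $D_j=\widehat m_j-\check m_j$, the penalized criterion of [11] and our *decoupled* criterion are

$$PLS(h)=RSS(h)\Big(1+\sum_j\pi_j\Big),\qquad DLS(h)=\Big\{RSS(h)-\sum_{j\ne k}\langle D_j,D_k\rangle_n\Big\}\Big(1+\sum_j\pi_j\Big). \tag{2.3}$$

Sums over $j\ne k$ run over ordered pairs. Fix $0<b<1/5<a<1/2$ and put $\bar h=n^{-b}$. Let $\widehat h_{PLS}$ and $\widehat h_{DLS}$ minimize these criteria over $\mathcal H=[n^{-a},\bar h]^d$.

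The oracle estimate $\widetilde m_j$ is the local linear fit of $m_j(X^i_j)+\varepsilon^i$ on $X_j^i$ with kernel $K_{h_j}$. Put $\varepsilon^c=\varepsilon-P_n\varepsilon$ and $\widehat\sigma^2=\|\varepsilon^c\|_n^2$, and let

$$ASE_j^{or}(h_j)=\|\widetilde m_j-m_j\|_n^2,\qquad F_j(h_j)=\|m_j+\varepsilon-\widetilde m_j\|_n^2(1+\pi_j)-\widehat\sigma^2 .$$

Thus $F_j$ is the oracle's own penalized least squares criterion, up to a term free of $h_j$.

Let $\beta_j=\mu_2g_j''/2$, and scale $g_j$ so that $P\beta_j^2=1$. Put $\Gamma_{jk}=P(\beta_j\beta_k)$ and $V=\sigma^2\int K^2$, where $\sigma^2$ is the error variance. The design density is positive, so $\sum_j\xi_j\beta_j(X_j)$ vanishes only if each summand is constant. Hence $\Gamma$ is nonsingular if and only if at most one $g_j$ is a quadratic polynomial. Define

$$r_j(t)=\frac V{nt}+\delta_j^2t^4,\qquad AASE(h)=\sum_j\frac V{nh_j}+\sum_{j,k}\Gamma_{jk}\delta_j\delta_kh_j^2h_k^2 .$$

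Remainders will be expressed through

$$s_j=r_j(h_j)^{1/2},\qquad \tau_j=h_j^2+(nh_j^2)^{-1/4},\qquad \nu=n^{-1/2}+\sum_j\tau_js_j .$$

We write $U\prec U'$, or $U=O_\prec(U')$, if for every $\eta>0$ the probability that $|U|\le n^\eta U'$ for all $h\in\mathcal H$ tends to one. All $o_p$ terms are also uniform in $h$. Unless amplitudes are specified, statements hold along every bounded sequence of amplitudes, and hence uniformly over bounded amplitudes.

THEOREM 2.1. *Assume* (A1)–(A4). *With probability tending to one, the estimates exist and are unique for all $h\in\mathcal H$. Furthermore,*

$$ASE_j^{or}(h_j)=r_j(h_j)\{1+o_p(1)\},\qquad F_j(h_j)=r_j(h_j)\{1+o_p(1)\}, \tag{2.4}$$

$$\sup_x|\widehat m_j(x)-\widetilde m_j(x)|\prec\nu, \tag{2.5}$$

$$DLS(h)=\widehat\sigma^2+\sum_jF_j(h_j)+O_\prec(\nu^2). \tag{2.6}$$

*If $\Gamma$ is nonsingular, then*

$$ASE(h)=AASE(h)\{1+o_p(1)\},\qquad PLS(h)-\widehat\sigma^2=AASE(h)\{1+o_p(1)\}. \tag{2.7}$$

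The remainder in (2.6) is quadratic in $\nu$. Near the oracle bandwidths it is $O_\prec(n^{-1})$, and so it is negligible even for the weakest component.

Call a selector $\widehat h\in\mathcal H$ *globally optimal* if $ASE(\widehat h)/\min_{\mathcal H}ASE\to1$ in probability. From (2.7) we get the following extension of the optimality result of [11].

COROLLARY 2.2. *Under* (A1)–(A4) *with $\Gamma$ nonsingular, $\widehat h_{PLS}$ is globally optimal.*

**3. The loss for a single component.** We measure the loss by

$$\rho_j(h)=ASE_j(h)\Big/\min_{n^{-a}\le t\le\bar h}ASE_j^{or}(t).$$

By (2.4) the denominator is asymptotic to $r_j^*=r_j(h_j^*)$, where

$$h_j^*=\min\big[\{V/(4n\delta_j^2)\}^{1/5},\ \bar h\big].$$

Put $H=n^{1/5}\bar h$. In the next two theorems we suppose that

$$\delta_j\to\delta_j^\infty,\qquad H^2\delta_j\to c_j\in[0,\infty]\quad(1\le j\le d),\qquad \max_j\delta_j^\infty>0. \tag{3.1}$$

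Component $j$ is *strong* if $\delta_j^\infty>0$ and *weak* otherwise. Let $\xi^*$ be the unique minimizer of the strictly convex function

$$\Phi(\xi)=V\sum_{j\text{ strong}}(\delta_j^\infty/\xi_j)^{1/2}+\xi^\top\Gamma\xi,\qquad 0\le\xi_j\le c_j .$$

THEOREM 3.1. *Assume* (A1)–(A4) *and* (3.1), *let $\Gamma$ be nonsingular, and let $\widehat h$ be globally optimal. Then $n^{2/5}\delta_j\widehat h_j^2\to\xi_j^*$ in probability for all $j$. For every weak component with $\xi_j^*>0$,*

$$\delta_j^{2/5}\rho_j(\widehat h)\to\frac{(\xi_j^*)^2}{5(V/4)^{4/5}}\qquad\text{in probability.}$$

Such a component is smoothed until its bias is as large as that of the strong ones. Its squared bias then exceeds its variance by a factor of order $\delta_j^{-1/2}$.

Suppose now that only component $d$ is weak. Let $\xi^\circ$ minimize $\Phi$ under the constraint $\xi_d=0$, and put $\chi=(\Gamma\xi^\circ)_d$. Replacing $g_d$ by $-g_d$ changes the sign of $\chi$.

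THEOREM 3.2. *Assume* (A1)–(A4) *and* (3.1), *and let $\Gamma$ be nonsingular. Suppose that component $d$ is the only weak one and that $c_d>0$. If $\chi<0$, then $\xi_d^*>0$, so Theorem* 3.1 *gives a loss of order $\delta_d^{-2/5}$. If $\chi>0$, then in probability*

$$n^{1/5}\delta_d^{1/3}\,\widehat h_{PLS,d}\to\Big(\frac V{4\chi}\Big)^{1/3},\qquad \delta_d^{1/15}\rho_d(\widehat h_{PLS})\to\frac45\,\chi^{1/3}\Big(\frac V4\Big)^{-2/15}.$$

For $d=2$, $\delta_1=1$, $c_2=\infty$ and $\gamma=\Gamma_{12}$, we have $\chi=\gamma(V/4)^{2/5}$. If $\gamma<0$, then $\xi_2^*=|\gamma|[V/\{4(1-\gamma^2)\}]^{2/5}$. This gives (1.3).

The effect does not require dependent covariates, since under independence $\Gamma_{jk}=P\beta_j\,P\beta_k$ for $j\neq k$. Nor is it only a matter of the level of the bias, since under dependence $\Gamma_{jk}$ can be nonzero when all $P\beta_j$ vanish.

The next theorem identifies the worst case.

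THEOREM 3.3. (i) *Assume* (A1)–(A4) *with $\Gamma$ nonsingular. For every bounded sequence of amplitudes and every $\eta>0$,*

$$\max_j\rho_j(\widehat h_{PLS})=O_p(n^{\kappa+\eta}),$$

*with $\kappa$ as in* (1.4).

(ii) *For each $d\ge2$ there is a model satisfying these assumptions in which, for some $c>0$, every globally optimal selector satisfies*

$$\rho_2(\widehat h)\ge c\,n^{4/25-4b/5}$$

*with probability tending to one. If $d\ge3$ and $b<1/20$, then in the same model $m_3$ is linear and, with probability tending to one,*

$$\rho_3(\widehat h)\ge c\,n^{1/5-5b}.$$

*In this case the least squares slope of $\widehat m_3(X_3^i)$ on $X_3^i$ has an error of exact order $n^{-2/5-2b}$.*

The second term in (1.4) is the larger one only for $b<1/105$. So $\kappa$ is sharp for all $b$ when $d\ge3$, and for $b\ge1/105$ when $d=2$.

**4. The decoupled selector and its implementation.** The function $D_j$ estimates the bias $\delta_jh_j^2\beta_j$ of $\widehat m_j$. The sum subtracted in (2.3) therefore removes the off-diagonal terms of $AASE$, which cause the losses above. It requires one extra univariate integration (2.2) for each component.

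A search over all of $\mathcal H$ is not needed. Let $h^{[0]}$ have all coordinates of exact order $n^{-1/5}$. Let $h_j^{[1]}$ minimize $DLS$ over the $j$th coordinate, with the others held at $h^{[0]}$. This is one step of the algorithm in Section 4 of [11], applied to the new criterion.

THEOREM 4.1. *Assume* (A1)–(A4), *and let $\widehat h$ be $\widehat h_{DLS}$ or $h^{[1]}$. For every bounded sequence of amplitudes and all $j$,*

$$F_j(\widehat h_j)-\min F_j\prec n^{-1}, \tag{4.1}$$

*and $\widehat h_j/h_j^*\to1$ and $\rho_j(\widehat h)\to1$ in probability. If $\Gamma$ is nonsingular, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, then also*

$$\frac{ASE(\widehat h)}{\min_{\mathcal H}ASE}\le\frac{4+\lambda_{\max}}{5\lambda_{\min}^{1/5}}+o_p(1). \tag{4.2}$$

Thus tuning for the components costs the sum a bounded factor, whereas tuning for the sum can cost a component a power of $n$.

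**5. Assumptions, auxiliary results and proofs.**

5.1. *Assumptions.*

(A1) $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has a Lipschitz continuous derivative on $\mathbf R$. The biweight kernel is an example.

(A2) The density $p$ of $X^i$ is bounded away from zero and infinity on $[0,1]^d$. Its bivariate marginals have continuous derivatives $\partial_x^r\partial_y^{r'}p_{jk}(x,y)$ on $[0,1]^2$ for $0\le r,r'\le2$.

(A3) The error $\varepsilon^i$ is independent of $X^i$ and has a fixed law with mean zero, variance $\sigma^2>0$ and finite moments of all orders.

(A4) In (1.2), $g_j\in C^2[0,1]$ is fixed with $P\beta_j^2=1$. The coefficients $\alpha_j'$ and $\delta_j\ge0$ are bounded uniformly in $n$.

5.2. *Auxiliary results.* Below, $c$ and $C$ are generic positive constants, and $\lesssim$ means inequality up to a constant factor. Statements about data-dependent quantities hold on events whose probability tends to one. With $s^2=\sum_js_j^2$, we have on $\mathcal H$

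$$(nh_j)^{-1/2}\lesssim s_j\lesssim\tau_j\lesssim n^{-c},\quad (nh_jh_k)^{-1/2}\le\tau_j\tau_k,\quad \delta_jh_j^4\le\tau_js_j,\quad \nu\lesssim n^{-c}s. \tag{5.1}$$

For Lipschitz $f$ put $|f|_t=\|f\|_\infty+t\,\mathrm{Lip}(f)$. For $j\ne k$ put $\Pi_{jk}f(x)=E\{f(X_k)\mid X_j=x\}$. By (A2), $\|\Pi_{jk}f\|_{C^2}\lesssim(Pf^2)^{1/2}$.

Fix $j$, drop it from the notation, and let

$$v(u,x)=(1,(x-u)/h)^\top,\qquad \widehat M(u)=P_nK_h(u,X)v(u,X)v(u,X)^\top .$$

Define the kernels

$$W^L(x,y)=(1,0)\widehat M(x)^{-1}v(x,y)K_h(x,y),$$

$$W^S(x,y)=\int_0^1K_h(u,x)\,v(u,x)^\top\widehat M(u)^{-1}v(u,y)\,K_h(u,y)\,du .$$

For $A\in\{L,S\}$ and $U\in\mathbf R^n$, put $A_jU(x)=n^{-1}\sum_iW^A(x,X_j^i)U^i$. Define $L_j^\top$ in the same way from $W^L(y,x)$. Both $L_j$ and $S_j$ reproduce affine functions. Since $W^S$ is symmetric, $S_j$ preserves sample means. Put

$$B_j^A=A_jm_j-m_j,\qquad e_j^A=B_j^A+A_j\varepsilon^c .$$

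Then $\widetilde m_j-m_j=e_j^L+P_n\varepsilon$.

The following bounds hold simultaneously for all functions $f,f_1,f_2,\psi$ of the indicated smoothness, except where $\psi$ is said to be fixed.

LEMMA 5.1. *For $j\ne k$ and all $t_1,t_2\in[n^{-a},1]$,*

$$|(P_n-P)f_1(X_j)f_2(X_k)|\lesssim\{\log n/(nt_1t_2)\}^{1/2}|f_1|_{t_1}|f_2|_{t_2}.$$

*If $f_1$ vanishes outside an interval of length $4t_1$, the bound may be multiplied by $t_1$.*

In particular, by (5.1),

$$(P_n-P)f_1(X_j)f_2(X_k)\prec\tau_j\tau_k|f_1|_{h_j}|f_2|_{h_k},\qquad (P_n-P)f(X_j)\prec\tau_j|f|_{h_j}. \tag{5.2}$$

LEMMA 5.2. *For $A\in\{L,S\}$ and $k\ne j$,*

$$|A_j\psi-\psi|_{h_j}\lesssim h_j^2\|\psi''\|_\infty, \tag{5.3}$$

$$\big|A_j[f(X_k)]-\Pi_{jk}f\big|_{h_j}\prec h_j^2\|\Pi_{jk}f\|_{C^2}+\tau_j\tau_k|f|_{h_k}. \tag{5.4}$$

LEMMA 5.3. *Let $N$ be $L_j\varepsilon^c$, $S_j\varepsilon^c$ or $L_j^\top\varepsilon^c$. Then $|N|_{h_j}\prec s_j$ and $P(N\psi)\prec n^{-1/2}\|\psi\|_{C^1}$. Moreover, for $k\neq j$,*

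$$\|\Pi_{kj}(L_j-S_j)\varepsilon^c\|_\infty\prec(h_j/n)^{1/2}. \tag{5.5}$$

LEMMA 5.4. *Uniformly on $[3h_j,1-3h_j]$,*

$$B_j^L=\delta_jh_j^2\{\beta_j+o_p(1)\},\qquad B_j^S=\delta_jh_j^2\,o_p(1).$$

*Furthermore,*

$$P(e_j^S\psi)\prec(\delta_jh_j^4+n^{-1/2})\|\psi\|_{C^2}, \tag{5.6}$$

*and for fixed $\psi\in C^2$,*

$$P(e_j^S\psi)=-\tfrac14(\mu_4-\mu_2^2)\,\delta_jh_j^4\{P(g_j''\psi'')+o_p(1)\}+O_\prec(n^{-1/2}). \tag{5.7}$$

By (5.3) and Lemma 5.3, $|B_j^A|_{h_j}\lesssim\delta_jh_j^2$ and $|e_j^A|_{h_j}\prec s_j$. Our main tool compares $e_j^A$ with the backfitting errors

$$z_j^L=\widehat m_j-m_j+P_nm_j,\qquad z_j^S=\check m_j-m_j+P_nm_j .$$

THEOREM 5.5. *The estimates exist and are unique for all $h\in\mathcal H$. With $\zeta_j=\sum_{k\ne j}\Pi_{jk}z_k^S$, we have for $A\in\{L,S\}$*

$$\|\zeta_j\|_{C^2}\prec\nu,\qquad |z_j^A-e_j^A+\zeta_j|_{h_j}\prec\tau_j\nu . \tag{5.8}$$

5.3. *Proofs.*

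PROOF OF LEMMA 5.1. Apply Bernstein's inequality to all rectangles with corners in $n^{-1}\mathbf Z^2$, and sandwich other rectangles between these. This gives

$$|(P_n-P)\mathbf 1_R|\lesssim(|R|\log n/n)^{1/2}+\log n/n$$

for all rectangles $R$, where $|R|$ is the area. If $|R|\le t_1t_2$, the bound is $O\{(t_1t_2\log n/n)^{1/2}\}$, because $a<1/2$.

Partition the square into $O(1/(t_1t_2))$ cells with sides at most $t_1$ and $t_2$. On a cell with corner $(x_0,y_0)$ write

$$f_1(x)=f_1(x_0)+\int_{x_0}\mathbf 1(u<x)f_1'(u)\,du,$$

and likewise for $f_2$. The cell then contributes at most $C(t_1t_2\log n/n)^{1/2}|f_1|_{t_1}|f_2|_{t_2}$. Now sum over the cells. In the localized case only $O(1/t_2)$ cells contribute. □

PROOF OF LEMMA 5.2. We first record properties of the kernels. Put $\vartheta=h+\{\log n/(nh)\}^{1/2}$. By Lemma 5.1 with $f_2=1$ and $t_2=1$, intervals of length $h$ have empirical mass $O(h)$, and $\widehat M(u)$ differs from its expectation by $O(\vartheta)$.

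Since $K_h(u,x)\ge h^{-1}K\{(x-u)/h\}$, this expectation has eigenvalues bounded away from zero. For $u\in[2h,1-2h]$ it equals $p_j(u)\,\mathrm{diag}(1,\mu_2)+O(h)$. Consequently $W^A(x,y)=0$ for $|x-y|>2h$, and

$$|\partial_x^r\partial_y^{r'}W^A(x,y)|\lesssim h^{-1-r-r'}\qquad(r,r'\in\{0,1\}), \tag{5.9}$$

$$W^A(x,y)=h^{-1}\big[K^A\{(y-x)/h\}/p_j(x)+O(\vartheta)\big]\qquad(3h\le x\le1-3h). \tag{5.10}$$

The mixed derivative in (5.9) exists almost everywhere. In (5.10), $K^L=K$ and

$$K^S(t)=\int K(u)K(u+t)\{1+u(u+t)/\mu_2\}\,du .$$

Direct calculation gives $\int K^S=1$ and $\int t^2K^S(t)\,dt=2\mu_2-2\mu_2=0$.

Let $R_x(y)=\psi(y)-\psi(x)-\psi'(x)(y-x)$. Because affine functions are reproduced, the value and the derivative of $A\psi-\psi$ at $x$ are $P_nW^A(x,X)R_x(X)$ and $P_n\partial_xW^A(x,X)R_x(X)$. So (5.3) follows from (5.9).

For (5.4), take $\psi=\Pi_{jk}f$. The function $W^A(x,X_j)\{f(X_k)-\psi(X_j)\}$ has $P$-mean zero, and so does its derivative in $x$. The localized form of Lemma 5.1 and (5.9) give

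$$|A_j[f(X_k)]-A_j\psi|_{h_j}\prec(nh_jh_k)^{-1/2}|f|_{h_k}.$$

Combine this with (5.3) and (5.1). □

PROOF OF LEMMA 5.3. We use the inequalities of Whittle [17]. Under (A3), for every $q\ge2$, the $L^q$ norm of $\sum_ic_i\varepsilon^i$ is at most $C_q(\sum_i c_i^2)^{1/2}$. The $L^q$ norm of $\varepsilon^\top Q\varepsilon-\sigma^2\operatorname{tr}Q$ is at most $C_q$ times the Frobenius norm of $Q$.

We apply these conditionally on the covariates. Markov's inequality with large $q$ turns them into $\prec$ bounds on any grid of polynomial cardinality. The coefficients used here and in the proof of (2.4) are Lipschitz in $h$ and in their other real arguments, with constants polynomial in $n$. The bounds therefore extend from the grid to all values.

Since $P_n\varepsilon\prec n^{-1/2}$, (5.9) allows us to replace $\varepsilon^c$ by $\varepsilon$. The coefficient vectors of $N(x)$ and $hN'(x)$ have Euclidean norm $O\{(nh)^{-1/2}\}$, which proves the first claim. The coefficients of $P(N\mathbf 1_{[u,1]})$ are $O(1/n)$. The second claim follows by writing $\psi=\psi(0)+\int\psi'(u)\mathbf 1_{[u,1]}\,du$.

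For (5.5), the coefficient of $\varepsilon^i$ at the point $y$ is

$$\{np_k(y)\}^{-1}\int(W^L-W^S)(x,X_j^i)\,p_{jk}(x,y)\,dx .$$

If $X_j^i\in[5h,1-5h]$, this is $O(\vartheta/n)$, by (5.10) and $\int K^L=\int K^S$. For the remaining $O(nh)$ indices it is $O(1/n)$. Since $\vartheta^2\lesssim h$, the sum of the squared coefficients is $O(h/n)$. □

PROOF OF LEMMA 5.4. By Taylor's formula and the uniform continuity of $g''$,

$$B^A(x)=\delta\{\tfrac12g''(x)\,P_nW^A(x,X)(X-x)^2+o(h^2)\}.$$

In the interior, Lemma 5.1 and (5.10) show that the sample mean equals $h^2\{\int t^2K^A(t)\,dt+O(\vartheta)\}$. This proves the first claim.

Let $\ell_u\psi$ be the least squares line fitted to the values $\psi(X^i)$ with weights $K_h(u,X^i)$. Since $\int K_h(u,x)\,du=1$, the definition of $W^S$ gives

$$\langle B^S,\psi\rangle_n=-\int_0^1P_n\big[K_h(u,X)\,(m_j-\ell_um_j)(X)\,(\psi-\ell_u\psi)(X)\big]\,du .$$

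For $|X-u|\le h$, the two residuals are $O(\delta h^2)$ and $O(h^2\|\psi''\|_\infty)$. Hence $|\langle B^S,\psi\rangle_n|\lesssim\delta h^4\|\psi''\|_\infty$.

For fixed $\psi$ and interior $u$, the second residual is $\frac12h^2\psi''(u)(t^2-\mu_2)+o_p(h^2)$, where $t=(X-u)/h$. The first has the same form, with $\delta g''$ in place of $\psi''$ and remainder $\delta\,o_p(h^2)$. This gives the leading term of (5.7).

Finally, by Lemma 5.1,

$$(P_n-P)(B^S\psi)\prec\delta h^2(nh)^{-1/2}\|\psi\|_{C^1}\lesssim n^{-1/2}\|\psi\|_{C^1},$$

and Lemma 5.3 bounds $P(\psi\,S\varepsilon^c)$. □

PROOF OF THEOREM 5.5. The normal equations of the convex criterion (2.1) give $\widehat m_0=P_nY$, $\widehat m_j=L_jU_j$ and $\check m_j=S_jU_j$, where

$$U_j=Y-P_nY-\sum_{k\ne j}\check m_k(X_k).$$

The slope $\widehat m_j^1$ is the local linear slope of $U_j$. With $w_j=\sum_{k\ne j}z_k^S(X_k)$ we have $U_j=m_j-P_nm_j+\varepsilon^c-w_j$. Thus

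$$z_j^A=e_j^A-A_jw_j . \tag{5.11}$$

Take any solution. Put $y_j=z_j^S-e_j^S=-S_jw_j$, $T=\max_j|y_j|_{h_j}$ and $\tau=\max_j\tau_j$.

For $r\le2$, the $r$th derivative of $\Pi_{jk}e_k^S$ at $x$ is $P(e_k^S\psi)$, where

$$\psi(y)=\partial_x^r\big[p_{jk}(x,y)/\{p_j(x)p_k(y)\}\big].$$

These functions are bounded in $C^2$ by (A2). So (5.6) yields $\|\Pi_{jk}e_k^S\|_{C^2}\prec\nu$, and therefore

$$\|\Pi_{jk}z_k^S\|_{C^2}\prec\nu+(Py_k^2)^{1/2}. \tag{5.12}$$

Since $|z_k^S|_{h_k}\prec s_k+T$, (5.4) gives

$$|A_jw_j-\zeta_j|_{h_j}\prec\tau_j(\nu+T). \tag{5.13}$$

Taking $A=S$, we find that $y_j+\sum_{k\ne j}\Pi_{jk}y_k\prec\nu+\tau T$ in the supremum norm. Multiply by $y_j$, integrate and sum over $j$ to get

$$P\Big(\sum_jy_j\Big)^2\prec(\nu+\tau T)\sum_j(Py_j^2)^{1/2}.$$

Comparison with the uniform distribution, as in [14], shows that

$$\operatorname{var}\Big(\sum_jy_j\Big)\ge\frac{\inf p}{\sup p}\sum_j\operatorname{var}(y_j).$$

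Also $P_ny_j=0$, so $Py_j\prec\tau T$ by (5.2). It follows that $(Py_j^2)^{1/2}\prec\nu+\tau T$.

By (5.12), $\|\zeta_j\|_{C^2}\prec\nu+\tau T$, and then (5.13) gives $T\prec\nu+\tau T$. As $\tau\lesssim n^{-c}$, we conclude that $T\prec\nu$. Now (5.8) follows from (5.11) and (5.13).

For the homogeneous equations, the same argument applies with $e_j^S$, $s_j$ and $\nu$ replaced by zero, and it gives $T=0$. The equations for the centered vectors $(\check m_j(X_j^i))_{i\le n}$ form a square linear system. They therefore have exactly one solution. □

PROOF OF THEOREM 2.1. *Proof of* (2.4). This is the classical univariate argument (compare [3]); we check that it is uniform in $\delta_j$. Regard $L$ as an $n\times n$ matrix. By (5.9) its absolute row and column sums are bounded, and $L$ and $L^\top L$ have Frobenius norm $O(h^{-1/2})$. By (5.10), Lemma 5.1 and $P(1/p_j)=1$,

$$\operatorname{tr}L=h^{-1}\{K(0)+o_p(1)\},\qquad \operatorname{tr}L^\top L=h^{-1}\Big\{\int K^2+o_p(1)\Big\}.$$

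Whittle's inequalities now give

$$\|L\varepsilon\|_n^2=\frac{V+o_p(1)}{nh},\qquad 2\langle\varepsilon,L\varepsilon\rangle_n=\pi_j\sigma^2+o_p\Big(\frac1{nh}\Big).$$

They also show that $\langle B^L,\varepsilon\rangle_n$ and $\langle B^L,L\varepsilon\rangle_n$ are $O_\prec(\delta h^2n^{-1/2})=O_\prec(h^{1/2}s_j^2)$. By Lemma 5.4, $\|B^L\|_n^2=\delta^2h^4\{1+o_p(1)\}$. Both parts of (2.4) follow on expanding the squares.

*Proof of* (2.5). This follows from (5.8), because $P_nm_j$ and $P_n\varepsilon$ are $O_\prec(n^{-1/2})$.

*Proof of* (2.6). We have $Y-\widehat m=\varepsilon^c-\sum_jz_j^L$ and $D_j=z_j^L-z_j^S$. Expanding the squares gives the identity

$$RSS-\sum_{j\ne k}\langle D_j,D_k\rangle_n=\widehat\sigma^2+\sum_j\big\{\|z_j^L\|_n^2-2\langle\varepsilon^c,z_j^L\rangle_n+\langle2z_j^L-z_j^S,w_j\rangle_n\big\}. \tag{5.14}$$

If $|f|_{h_j}\prec s_j+\nu$, then (5.2) and (5.8) imply

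$$\langle f,w_j\rangle_n=P(f\zeta_j)+O_\prec(\nu^2). \tag{5.15}$$

By (5.8) and (5.6), $P(e_j^S\zeta_j)\prec\nu^2$. Hence

$$\langle2z_j^L-z_j^S,w_j\rangle_n=2P(e_j^L\zeta_j)+O_\prec(\nu^2).$$

On the other hand, (5.8) and (5.2) give

$$\|z_j^L\|_n^2=\|e_j^L\|_n^2-2P(e_j^L\zeta_j)+O_\prec(\nu^2).$$

The terms $P(e_j^L\zeta_j)$, which may be much larger than $\nu^2$, therefore cancel in (5.14). Next, by (5.11), (5.15) and Lemma 5.3,

$$\langle\varepsilon^c,z_j^L-e_j^L\rangle_n=-\langle L_j^\top\varepsilon^c,w_j\rangle_n\prec\nu^2 .$$

So (5.14) equals

$$\widehat\sigma^2+\sum_j\big(\|\varepsilon^c-e_j^L\|_n^2-\widehat\sigma^2\big)+O_\prec(\nu^2),$$

and $\varepsilon^c-e_j^L$ is exactly the oracle's residual vector. Multiply by $1+\sum_k\pi_k$. The mixed products are $O_\prec(s_j^2s_k^2)$, and $s^4\lesssim\nu^2$ by (5.1). This proves (2.6).

*Proof of* (2.7). We derive a finer formula that is also needed later. By (5.8),

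$$D_j=(B_j^L-B_j^S)+(L_j-S_j)\varepsilon^c+O_\prec(\tau_j\nu).$$

For $j\ne k$ put $C_{jk}=P\{(B_j^L-B_j^S)(B_k^L-B_k^S)\}$. This depends on $h$ only through $(h_j,h_k)$. By Lemma 5.4 and (5.3),

$$C_{jk}=\delta_j\delta_kh_j^2h_k^2\{\Gamma_{jk}+o_p(1)\}. \tag{5.16}$$

In $\langle D_j,D_k\rangle_n$, first discard the terms $O_\prec(\tau_j\nu)$ and $O_\prec(\tau_k\nu)$. Then replace $P_n$ by $P$ using (5.2), and bound the products containing noise by (5.5). The penalty factor adds only $O_\prec(s^4)$. Together with (2.6) this gives

$$PLS(h)=\widehat\sigma^2+\sum_jF_j(h_j)+\sum_{j\ne k}C_{jk}+O_\prec(\omega), \tag{5.17}$$

where

$$\omega=\nu^2+\sum_{j\ne k}s_j\{\tau_k\nu+(h_k/n)^{1/2}\}\lesssim n^{-c}s^2 .$$

Similarly, $\widehat m-m=P_n\varepsilon+\sum_jz_j^L=\sum_je_j^L+O_\prec(\nu)$. By (2.4), $\|e_j^L\|_n^2=r_j(h_j)\{1+o_p(1)\}$. For $j\ne k$, (5.2) and Lemma 5.3 give

$$\langle e_j^L,e_k^L\rangle_n=P(B_j^LB_k^L)+O_\prec(\nu s),$$

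and $P(B_j^LB_k^L)$ also has the expansion (5.16). Thus both $ASE$ and $PLS-\widehat\sigma^2$ equal $AASE+o_p(s^2)$. If $\Gamma$ is nonsingular, then $AASE\asymp s^2$, and (2.7) follows. □

The proofs for Section 3 use a localization. Since $\min AASE\lesssim n^{-4/5}$, (2.7) shows that a globally optimal selector lies, with probability tending to one, in a region

$$\mathcal H_0=\{h\in\mathcal H:s\le Cn^{-2/5}\}.$$

On $\mathcal H_0$ we have $h_j\gtrsim n^{-1/5}$, $\delta_jh_j^2\lesssim n^{-2/5}$ and $\tau_j\lesssim h_j^2+n^{-3/20}$. Put $h_+=\max_jh_j$ and $\Lambda=\sum_j\delta_jh_j^4$. Then on $\mathcal H_0$

$$\Lambda\lesssim n^{-2/5}h_+^2,\qquad \nu\lesssim n^{-1/2}+\Lambda,\qquad \omega\lesssim n^{-9/10}h_+^{1/2}+n^{-2/5}h_+^2\Lambda . \tag{5.18}$$

For the last bound we used $n^{-1/2}\Lambda\le n^{-1}+\Lambda^2$ and $n^{-1}\lesssim n^{-9/10}h_+^{1/2}$.

PROOF OF THEOREM 3.1. With $\xi_j=n^{2/5}\delta_jh_j^2$,

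$$n^{4/5}AASE(h)=V\sum_j(n^{1/5}h_j)^{-1}+\xi^\top\Gamma\xi,$$

and $(n^{1/5}h_j)^{-1}=(\delta_j/\xi_j)^{1/2}$ when $\delta_j>0$. Choose

$$h_j=\begin{cases}\min\{\bar h,\ n^{-1/5}(\xi_j^*/\delta_j)^{1/2}\}&\text{if }\xi_j^*>0,\\ \min\{\bar h,\ n^{-1/5}\delta_j^{-1/4}\}&\text{if }\xi_j^*=0.\end{cases}$$

Then $\xi\to\xi^*$, and $n^{1/5}h_j\to\infty$ for weak $j$. By (2.7), $n^{4/5}AASE(\widehat h)\le\Phi(\xi^*)+o_p(1)$.

Drop the nonnegative variance terms of the weak components. It follows that the vector $\widehat\xi$ belonging to $\widehat h$ stays bounded, with its strong coordinates bounded away from zero. Also $\widehat\xi_j\le H^2\delta_j\to c_j$. Since the minimizer of $\Phi$ is unique, $\widehat\xi\to\xi^*$ in probability.

Let $j$ be weak with $\xi_j^*>0$. Then $n^{4/5}r_j(\widehat h_j)\to(\xi_j^*)^2$. By (2.4), (2.5) and (5.1), $n^{4/5}ASE_j(\widehat h)$ has the same limit. Since $c_j>0$, we have $\delta_j^{-2/5}\lesssim H^{4/5}=o(H)$. Hence $h_j^*<\bar h$ for large $n$, and

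$$r_j^*=5(V/4)^{4/5}\delta_j^{2/5}n^{-4/5}. \tag{5.19}$$

Dividing gives the result. □

PROOF OF THEOREM 3.2. We have $\partial\Phi/\partial\xi_d(\xi^\circ)=2\chi$. By convexity, $\xi_d^*>0$ if $\chi<0$, and $\xi^*=\xi^\circ$ if $\chi>0$.

Let $\chi>0$, and write $\delta=\delta_d$ and $\widehat h=\widehat h_{PLS}$. The function

$$G(t)=\frac V{nt}+2\chi n^{-2/5}\delta t^2$$

is minimized at $t_n=n^{-1/5}\{V/(4\chi\delta)\}^{1/3}$. Since $\delta\gtrsim H^{-2}$, this point lies in $[n^{-a},\bar h]$ for large $n$.

Consider $h=(\widehat h_1,\dots,\widehat h_{d-1},t)$ for $t\in\{\widehat h_d,t_n\}$. Both vectors lie in $\mathcal H_0$. By Corollary 2.2 and Theorem 3.1, both satisfy $h_+\lesssim t$, $\delta t^2=o_p(n^{-2/5})$ and $\Lambda\lesssim n^{-4/5}+\delta t^4$. By (2.4) and (5.16),

$$F_d(t)+2\sum_{j<d}C_{jd}=G(t)\{1+o_p(1)\}.$$

The other main terms of (5.17) do not depend on $t$.

It remains to bound $\omega$. The arithmetic–geometric mean inequality gives $G(t)\gtrsim n^{-7/10}(\delta t)^{1/2}$, so

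$$n^{-9/10}t^{1/2}\lesssim n^{-1/5}\delta^{-1/2}G(t)\lesssim\bar h\,G(t).$$

Also

$$n^{-2/5}t^2\Lambda\lesssim(n^{-4/5}/\delta+t^4)\,G(t)\lesssim n^{-c}G(t).$$

By (5.18), $\omega\lesssim n^{-c}G(t)$.

Thus $G(\widehat h_d)\le G(t_n)\{1+o_p(1)\}$. Since $G(ut_n)/G(t_n)=(2u^{-1}+u^2)/3$, we get $\widehat h_d/t_n\to1$.

At this bandwidth the squared bias $\delta^2t_n^4\asymp\delta^{2/3}n^{-4/5}$ is negligible compared with $V/(nt_n)\asymp\delta^{1/3}n^{-4/5}$. Moreover, $\nu^2\lesssim n^{-1}+\delta^2t_n^8\lesssim n^{-c}/(nt_n)$. Hence $ASE_d(\widehat h)=\{1+o_p(1)\}V/(nt_n)$. Division by (5.19) completes the proof. □

PROOF OF THEOREM 3.3. (i) Let $\widehat h=\widehat h_{PLS}$, and let $h'$ be $\widehat h$ with its $j$th coordinate replaced by $h_j^*$. Both lie in $\mathcal H_0$ if $C$ is large enough. On that set,

$$|C_{jk}|\lesssim n^{-4/5}\min(1,\delta_jH^2)\le n^{-4/5}\delta_j^{2/5}H^{4/5}\lesssim H^{4/5}r_j^* .$$

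Since $r_j^*\ge V/(n\bar h)$, (5.18) gives

$$\omega/r_j^*\lesssim n^{1/10}\bar h^{3/2}+n^{1/5}\bar h^5\le H^{4/5}+n^{1/5-5b}\le2n^\kappa .$$

Insert (5.17) into the inequality $PLS(\widehat h)\le PLS(h')$ and use (2.4). This yields $r_j(\widehat h_j)\prec n^\kappa r_j^*$. Finally, $ASE_j(\widehat h)\prec r_j(\widehat h_j)+\nu^2$ by (2.5), and $\nu^2\le\omega$.

(ii) Let $q(x)=x^2-1/3$. Take $p(x)=1+q(x_2)q(x_3)$ if $d\ge3$, and $p=1$ if $d=2$. All marginals are uniform. Choose the shapes so that $\beta_1=1$ and $\beta_j(x)=-\sqrt3\,x$ for $j\ge2$. Put

$$\delta_1=1,\qquad \delta_2=H^{-2},\qquad \delta_j=0\quad(j\ge3).$$

Then $\Gamma$ is nonsingular, $\Gamma_{12}=-\sqrt3/2$, $c_2=1$ and $c_j=0$ for $j\ge3$. Since $\partial\Phi/\partial\xi_2<0$ whenever $\xi_2=0$, we have $\xi_2^*>0$. By Theorem 3.1, $\rho_2(\widehat h)$ is of exact order $H^{4/5}=n^{4/25-4b/5}$, and $(\widehat h_2/\bar h)^2\to\xi_2^*$.

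Now let $d\ge3$ and $b<1/20$. Put $\lambda_n=\delta_2\bar h^4=n^{-2/5-2b}$, which exceeds $n^{-1/2}$ by a power of $n$. By (5.18), $\nu\lesssim\lambda_n$ at $\widehat h$.

We have $\mu_4>\mu_2^2$ and $P(g_2''q'')\ne0$. So (5.7) shows that $P(e_2^Sq)/\lambda_n$ converges in probability to a nonzero constant, while $P(e_3^Sq)=o_p(\lambda_n)$.

Let $u_j=P(z_j^Sq)$ for $j=2,3$. Up to additive constants, $\zeta_2=u_3q$ and $\zeta_3=u_2q$. Integrate (5.8) against $q$, using $\int q=0$ and $\int q^2=4/45$, to obtain

$$u_2+\tfrac4{45}u_3=P(e_2^Sq)+o_p(\lambda_n),\qquad u_3+\tfrac4{45}u_2=o_p(\lambda_n).$$

Hence $u_2/\lambda_n$ has a nonzero limit.

Take $\psi(x)=x-1/2$, for which $\int q\psi=1/12$. Since $m_3$ is linear, $e_3^L=L_3\varepsilon^c$. By (5.8), (5.2) and Lemma 5.3,

$$\langle\widehat m_3-m_3,\psi\rangle_n=-u_2/12+o_p(\lambda_n).$$

As $P_n\psi\prec n^{-1/2}$, this proves the claim about the slope. By the Cauchy–Schwarz inequality it also gives $ASE_3(\widehat h)\gtrsim\lambda_n^2$. Division by $r_3^*=Vn^{b-1}$ gives the bound on $\rho_3$. □

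PROOF OF THEOREM 4.1. For $t\in[n^{-a},\bar h]$ and $u=t/h_j^*$ we have

$$r_j(t)/r_j^*=\theta u^{-1}+(1-\theta)u^4$$

for some $\theta\in[4/5,1]$. Here $\theta=4/5$ unless $h_j^*=\bar h$, in which case $u\le1$. In both cases

$$r_j(t)/r_j^*\ge(4u^{-1}+u^4)/5. \tag{5.20}$$

Let $t_j$ minimize $F_j$, and put $E_j(t)=F_j(t)-F_j(t_j)\ge0$. We distinguish two cases.

If $r_j(h_j)\le2r_j^*$, then (5.20) gives $h_j\asymp h_j^*\gtrsim n^{-1/5}$ and $s_j^2\lesssim1/(nh_j)$. Therefore

$$\tau_js_j\lesssim n^{-1/2}h_j^{3/2}+n^{-3/4}h_j^{-1}\lesssim n^{-1/2}.$$

If $r_j(h_j)>2r_j^*$, then (2.4) gives $E_j(h_j)\ge s_j^2/3$. Thus, for all $h_j$,

$$\tau_j^2s_j^2\lesssim n^{-1}+n^{-c}E_j(h_j). \tag{5.21}$$

For $\widehat h=\widehat h_{DLS}$, compare $DLS(\widehat h)$ with $DLS(t_1,\dots,t_d)$. By (2.6) and (5.21),

$$\sum_jE_j(\widehat h_j)\prec n^{-1}+n^{-c}\sum_jE_j(\widehat h_j),$$

which implies (4.1).

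For $h^{[1]}$, note that $\tau_ks_k\lesssim n^{-1/2}$ at $h^{[0]}_k$. Comparing $h_j^{[1]}$ with $t_j$ in the $j$th coordinate gives $E_j(h_j^{[1]})\prec n^{-1}+n^{-c}E_j(h_j^{[1]})$. So (4.1) holds again.

Since $r_j^*\gtrsim n^{b-1}$, (4.1) and (2.4) imply $r_j(\widehat h_j)/r_j^*\to1$. By (5.20), $\widehat h_j/h_j^*\to1$. By (5.21), $\nu\prec n^{-1/2}$ at $\widehat h$. Hence (2.4) and (2.5) give $\rho_j(\widehat h)\to1$.

Finally, $\lambda_{\min}\le1\le\lambda_{\max}$, and the squared bias makes up at most one fifth of $r_j^*$. Therefore

$$AASE(\widehat h)\le\{1+o_p(1)\}\frac{4+\lambda_{\max}}5\sum_jr_j^* .$$

On the other hand, for every $h\in\mathcal H$,

$$AASE(h)\ge\sum_j\Big\{\frac V{nh_j}+\lambda_{\min}\delta_j^2h_j^4\Big\}=\lambda_{\min}^{1/5}\sum_jr_j(\lambda_{\min}^{1/5}h_j)\ge\lambda_{\min}^{1/5}\sum_jr_j^*,$$

because $h_j^*$ minimizes $r_j$ on $(0,\bar h]$. Now (4.2) follows from (2.7). □
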